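\documentclass{llncs}

\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ft}{\preceq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nxt}{\mathtt{n}}
\newcommand{\emt}{\mathtt{e}}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\title{A Short Proof That Timed Comparison of Semi-Markov Processes Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  A state of a semi-Markov process is faster than another if it is at least as likely to output any given word within any given time.
  Pedersen, Fijalkow, Bacci, Larsen and Mardare derived the undecidability of this relation, already for Markov processes, from the undecidability of universality for probabilistic automata.

  We give a short proof which assumes only the undecidability of Post's correspondence problem.
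  The states of our process are the eight polynomials $1$, $x$, $y$, $x^2$, $xy$, $y^2$, $x^2+y^2$ and $2xy+1$, and its transitions are substitutions.
  Its only cycles are self-loops, and its number of labels depends on the instance.
  With more states, the method also gives undecidability for two labels, Positivity-hardness for one label, and the impossibility of approximation within any constant factor.
  These results carry over to semi-Markov processes whose states share any fixed non-zero timing distribution.
\end{abstract}

\section{Introduction}

A semi-Markov process moves at random between finitely many states, waits a random time in each of them, and outputs a label at every move.
When such processes model real-time systems, one would like to know whether replacing one by another can slow anything down.
Pedersen, Fijalkow, Bacci, Larsen and Mardare~\cite{PFBLM} formalised this question as the \emph{faster-than problem}.
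Their central result~\cite[Theorem~1]{PFBLM} is that the problem is undecidable, even for Markov processes, where time plays no role.

Their proof is a reduction from the universality problem for probabilistic automata, and most of the work lies in the undecidability of that problem.
Rote~\cite{Rote24a} surveys and streamlines the three known proofs of it.
Nasu and Honda~\cite{NH69}, whose argument appears in the book of Paz~\cite{Paz71}, start from Post's correspondence problem.
In Rote's version, which takes about three pages, one encodes words as acceptance probabilities, combines automata to test these for equality, and then modifies the test to obtain a strict inequality.
Claus~\cite{Claus81} encodes Post's problem by integer matrices and then converts them into stochastic ones; this route was refined in~\cite{BC03,Hirvensalo07,Rote24b}.
Condon and Lipton~\cite{CL89} simulate two-counter machines, and obtain the gap on which the inapproximability result of~\cite{PFBLM} rests.

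In this paper we go from Post's problem to the faster-than problem in one step.
We take polynomials as states, and let a label act by substitution.
As an example, if the label $a$ stands for $x \mapsto 2x+1$, then $x^2$ becomes $4x^2+4x+1$, so the state $x^2$ has $a$-transitions to $x^2$, $x$ and $1$ with probabilities proportional to $4$, $4$ and $1$.
We then compare the two sides of
\[
  x^2 + y^2 \ge 2xy + 1 \enspace,
\]
which holds for integers $x$ and $y$ exactly when $x \neq y$.

The arithmetic here is classical.
Encoding Post's problem by positional notation in matrices goes back to Paterson~\cite{Paterson70}.
Testing equality with a squared difference is familiar from the undecidability of inequalities between rational series, see Eilenberg~\cite[Ch.~VI]{Eilenberg74} and Salomaa and Soittola~\cite[Sect.~II.12]{SS78}.
The action of our substitutions on the six monomials is essentially given by the matrices of Claus~\cite{Claus81} and of Blondel and Canterini~\cite{BC03}.

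Our contribution is the observation that, up to one scaling factor, this action already \emph{is} an instance of the faster-than problem.
The conversions to a probabilistic automaton and from there to a Markov process can both be dropped, for three reasons.
\begin{itemize}
  \item The problem compares two states, so each side of the inequality gets its own state and no negative weight has to be removed.
  \item A Markov process has no accepting states. This forces evaluation at $x=y=1$, which supplies exactly the leading digit that makes binary notation injective.
  \item The empty word has probability $1$ from every state, so the trivial solution of Post's problem is excluded by definition.
\end{itemize}
The whole proof consists of one induction (Lemma~\ref{lem:poly}) and one application of it (Theorem~\ref{thm:main}).
It gives undecidability for eight states and no cycles other than self-loops, the set of labels being part of the input.

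Allowing more states, we then recover the other hardness theorems of~\cite{PFBLM}.
In particular we prove multiplicative inapproximability without the theorem of Condon and Lipton, for every relative error below $1$ rather than below $\frac13$.
We do not reprove the two algorithmic results of~\cite{PFBLM}; a remark on one of them is in Sect.~\ref{sec:conclusion}.

\section{Definitions}

We use the model of~\cite{PFBLM}, in which probabilities may sum to less than one.
A \emph{timing distribution} is a Borel measure $\mu$ on $\R_{\ge 0}$ of mass at most $1$, and $\mu(t)$ abbreviates $\mu([0,t])$.
We write $*$ for convolution and $\mu^{*n}$ for the $n$-th convolution power, where $\mu^{*0}$ is the Dirac distribution at $0$.
The empty word is $\varepsilon$.

\begin{definition}[Processes]
  A \emph{Markov process} $\M = (S,A,\Delta)$ consists of a finite set $S$ of states, a finite set $A$ of labels, and numbers $\Delta(p)(q,a) \ge 0$ such that $\sum_{q \in S,\, a \in A} \Delta(p)(q,a) \le 1$ for each state $p$.
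  A \emph{semi-Markov process} has in addition a timing distribution $\rho(p)$ for each state $p$.
\end{definition}

\begin{definition}[Probability]
  In a Markov process, the probability that the output from $p$ begins with a given word is defined by
  \[
    \P_\M(p,\varepsilon) = 1 \enspace, \qquad
    \P_\M(p,aw) = \sum_{q \in S} \Delta(p)(q,a) \cdot \P_\M(q,w) \enspace.
  \]
  In a semi-Markov process, $\P_\M(p,w)$ is a timing distribution: it is the Dirac distribution at $0$ for $w = \varepsilon$, and
  \[
    \P_\M(p,aw) = \sum_{q \in S} \Delta(p)(q,a) \cdot \big(\rho(p) * \P_\M(q,w)\big) \enspace.
  \]
  Its value on $[0,t]$ is denoted $\P_\M(p,w,t)$.
\end{definition}

\subsection*{Timed Comparisons}

\begin{definition}[Faster-than relation]
  For states $s,s'$ of a semi-Markov process, $s \ft s'$ means that $\P_\M(s,w,t) \ge \P_\M(s',w,t)$ for all $w$ and $t$.
  For states of a Markov process, it means that $\P_\M(s,w) \ge \P_\M(s',w)$ for all $w$.
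\end{definition}

The \emph{faster-than problem} asks whether $s \ft s'$, given $s$, $s'$ and a process with rational transition probabilities.

\subsection*{Algorithmic Considerations}

The only external result used in our proofs is the undecidability of \emph{Post's correspondence problem}~\cite{Post46}:
no algorithm decides, given a finite alphabet $A$ and two morphisms $g,h : A^* \to \set{0,1}^*$, whether $g(w) = h(w)$ for some non-empty word $w$.

We also refer to the \emph{Positivity problem}~\cite{OW14}: given a linear recurrence sequence $(u_n)_{n \ge 0}$ with rational coefficients and initial values, is $u_n \ge 0$ for all $n$?
A problem is \emph{Positivity-hard} if this problem reduces to it.

\section{Hardness Results}
\label{sec:hardness}

We first dispose of time, in the same way as~\cite{PFBLM}.

\begin{lemma}\label{lem:time}
  Let $\M$ be a Markov process, and let $\M_\mu$ be obtained by giving all its states the same non-zero timing distribution $\mu$.
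  For all states $s,s'$, words $w$ and constants $\kappa > 0$, we have $\P_\M(s,w) \ge \kappa\, \P_\M(s',w)$ if, and only if, $\P_{\M_\mu}(s,w,t) \ge \kappa\, \P_{\M_\mu}(s',w,t)$ for all $t$.
\end{lemma}

\begin{proof}
  By induction on $w$ we have $\P_{\M_\mu}(p,w,t) = \P_\M(p,w) \cdot \mu^{*|w|}(t)$.
  The last factor does not depend on $p$, and it is positive for large $t$ because it tends to $\mu(\R_{\ge 0})^{|w|}$.
  \qed
\end{proof}

We now turn substitutions into a Markov process.
Suppose we are given two polynomials $s,s'$ of degree at most two in $d$ variables, and an affine map $F_a : \R^d \to \R^d$ for each label $a \in A$, all with non-negative rational coefficients.
Let $F_\varepsilon$ be the identity and $F_{aw} = F_a \circ F_w$, and let $\one = (1,\ldots,1)$.

Let $B$ be the set of monomials of degree at most two, including $1$.
The states of the \emph{substitution process} $\M$ are the polynomials in $B \cup \set{s,s'}$.
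For each state $p$ and label $a$, expand
\[
  p \circ F_a = \sum_{m \in B} c(p,a,m) \cdot m \enspace.
\]
The coefficients are non-negative rationals.
Choose a positive integer $K$ such that $\sum_{a,m} c(p,a,m) \le K$ for every state $p$, and let
\[
  \Delta(p)(m,a) = \frac{c(p,a,m)}{K} \qquad \text{for } m \in B \enspace.
\]
There are no other transitions.

\begin{lemma}\label{lem:poly}
  Let $p$ be a state and $w$ a word. If $p \in B$ or $w \neq \varepsilon$, then
  \[
    \P_\M(p,w) = K^{-|w|} \cdot p(F_w(\one)) \enspace.
  \]
\end{lemma}

\begin{proof}
  We use induction on $w$.
  For the empty word both sides are $1$, since every monomial has value $1$ at $\one$.
  For a word $aw$ and any state $p$, all successors of $p$ are monomials, so
  \[
    \P_\M(p,aw)
    = \sum_{m \in B} \frac{c(p,a,m)}{K} \cdot \frac{m(F_w(\one))}{K^{|w|}}
    = \frac{(p \circ F_a)(F_w(\one))}{K^{|w|+1}}
    = \frac{p(F_{aw}(\one))}{K^{|aw|}} \enspace.
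  \]
  \qed
\end{proof}

\begin{theorem}\label{thm:main}
  For Markov processes the faster-than problem is undecidable, even if the process has eight states and no cycles other than self-loops.
\end{theorem}

\begin{proof}
  Let $\varphi_0(x) = 2x$ and $\varphi_1(x) = 2x+1$.
  For a binary word $u = u_1 \cdots u_n$, let $\varphi_u = \varphi_{u_1} \circ \cdots \circ \varphi_{u_n}$.
  The integer $\varphi_u(1)$ has binary expansion $1 u_n \cdots u_1$, so it determines $u$.

  Given an instance $g,h$ of Post's problem, let $\M$ be the substitution process of
  \[
    F_a(x,y) = \big(\varphi_{g(a)}(x),\, \varphi_{h(a)}(y)\big) \enspace, \qquad
    s = x^2 + y^2 \enspace, \qquad s' = 2xy + 1 \enspace.
  \]
  Then $F_w(\one) = (\varphi_{g(w)}(1), \varphi_{h(w)}(1))$, so for $w \neq \varepsilon$ Lemma~\ref{lem:poly} gives
  \[
    \P_\M(s,w) - \P_\M(s',w)
    = \frac{\big(\varphi_{g(w)}(1) - \varphi_{h(w)}(1)\big)^2 - 1}{K^{|w|}} \enspace.
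  \]
  This is negative exactly when $g(w) = h(w)$.
  For $w = \varepsilon$ both probabilities are~$1$.
  Hence $s \ft s'$ if, and only if, the instance has no solution.

  The states are $s$, $s'$ and six monomials.
  No transition enters $s$ or $s'$.
  Since $F_a$ acts on each variable separately, a monomial has transitions only to its divisors.
  So every cycle is a self-loop.
  \qed
\end{proof}

\begin{example}
  Let $g(a) = 0$, $g(b) = 11$, $h(a) = 01$ and $h(b) = 1$, so that $ab$ is a solution.
  Then $F_a = (2x,\, 4y+2)$ and $F_b = (4x+3,\, 2y+1)$, and we may take $K = 100$.
  For instance $s' \circ F_a = 16xy + 8x + 1$, so the $a$-transitions of $s'$ lead to $xy$, $x$ and $1$ with probabilities $0.16$, $0.08$ and $0.01$.
  We have $F_{ab}(\one) = (14,14)$, and thus $\P_\M(s,ab) = 0.0392 < 0.0393 = \P_\M(s',ab)$.
\end{example}

Pedersen et al.\ go on to consider three ways of weakening the problem.
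The first, forbidding cycles other than self-loops, is already covered by Theorem~\ref{thm:main}.

The second is to \emph{limit the number of labels}.
Two labels suffice, by the standard device of choosing a label with a counter (compare~\cite{Hirvensalo07} and~\cite[Lemma~6]{Rote24b}).
This adds states and cycles.

\begin{lemma}\label{lem:binary}
  From a Markov process $\M = (S,A,\Delta)$ with $A \neq \emptyset$ one can compute a Markov process $\M'$ with labels $\set{\nxt,\emt}$, a state $\bar p$ of $\M'$ for each $p \in S$, and a surjection $\pi : \set{\nxt,\emt}^* \to A^*$ such that $\P_{\M'}(\bar p,z) = 2^{-|z|}\, \P_\M(p,\pi(z))$ for all $p$ and~$z$.
\end{lemma}

\begin{proof}
  Identify $A$ with the integers modulo $|A|$.
  The states of $\M'$ are $S \times A$, and its transitions are
  \[
    \Delta'(p,i)\big((p,i+1),\nxt\big) = \tfrac12 \enspace, \qquad
    \Delta'(p,i)\big((q,0),\emt\big) = \tfrac12 \Delta(p)(q,i) \enspace.
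  \]
  Let $\pi_i(\varepsilon) = \varepsilon$ and $\pi_i(\nxt z) = \pi_{i+1}(z)$, and let $\pi_i(\emt z)$ be the letter $i$ followed by $\pi_0(z)$.
  Induction on $z$ gives $\P_{\M'}((p,i),z) = 2^{-|z|}\, \P_\M(p,\pi_i(z))$.
  Take $\bar p = (p,0)$ and $\pi = \pi_0$, which is onto because it maps $\nxt^{i_1}\emt \cdots \nxt^{i_k}\emt$ to $i_1 \cdots i_k$.
  \qed
\end{proof}

In particular $\bar s \ft \bar s'$ is equivalent to $s \ft s'$, so the problem is undecidable with two labels.
For one label, \cite{PFBLM} appeals to a theorem of Akshay et al.~\cite{AAOW15}.
We use Lemma~\ref{lem:poly} instead, with the usual splitting into positive and negative parts.

\begin{theorem}\label{thm:positivity}
  For Markov processes with a single label, the faster-than problem is Positivity-hard.
\end{theorem}

\begin{proof}
  Let $(u_n)$ satisfy a recurrence of order $k$.
  We check $u_0$ directly, so assume $u_0 \ge 0$.
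  The vectors $v_n = (u_n,\ldots,u_{n+k-1})$ satisfy $v_{n+1} = C v_n$ for a rational matrix $C$.
  For $x,y \in \R^k$, sort terms by sign to write
  \[
    C(x-y) + v_1 - v_0 = G(x,y) - H(x,y) \enspace,
  \]
  where $G$ and $H$ are affine with non-negative coefficients.
  Let $\M$ be the substitution process of $F_a = (G,H)$, $s = x_1 + u_0$ and $s' = y_1$.

  Write $F_{a^n}(\one) = (X_n,Y_n)$.
  Then $X_n - Y_n = v_n - v_0$ by induction on $n$, since $C(v_n - v_0) + v_1 - v_0 = v_{n+1} - v_0$.
  By Lemma~\ref{lem:poly}, $\P_\M(s,a^n) - \P_\M(s',a^n) = K^{-n} u_n$ for $n \ge 1$.
  So $s \ft s'$ if, and only if, all $u_n$ are non-negative.
  \qed
\end{proof}

The third way is to \emph{approximate}.
Here it suffices to let the process restart, so that a single violation can be repeated.
Chistikov, Kiefer, Murawski and Purser~\cite[Sect.~4]{CKMP22} use this idea to obtain an unbounded ratio between labelled Markov chains.

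\begin{theorem}\label{thm:gap}
  Fix $0 < \eta < 1$.
  No algorithm, given a Markov process $\M$ with two labels and states $s,s'$, answers
  \begin{itemize}
    \item YES whenever $s \ft s'$, and
    \item NO whenever $\P_\M(s,w) < (1-\eta) \cdot \P_\M(s',w)$ for some $w$.
  \end{itemize}
\end{theorem}

\begin{proof}
  Take any instance $\M = (S,A,\Delta)$, $s$, $s'$ of the faster-than problem.
  Let $\M'$ have states $\set{s,s'} \times S$, labels $A$ together with a new label $\#$, and transitions
  \[
    \Delta'(r,p)\big((r,q),a\big) = \tfrac12 \Delta(p)(q,a) \enspace, \qquad
    \Delta'(r,p)\big((r,r),\#\big) = \tfrac12 \enspace.
  \]
  Each $\#$ returns the process to its starting state.
  So for $r \in \set{s,s'}$ and $z = w_0 \# w_1 \# \cdots \# w_n$ with all $w_i \in A^*$,
  \[
    \P_{\M'}((r,r),z) = 2^{-|z|} \prod_{i=0}^n \P_\M(r,w_i) \enspace.
  \]
  If $s \ft s'$, comparing factors gives $(s,s) \ft (s',s')$.
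  Otherwise some $w$ has $\theta = \P_\M(s,w)/\P_\M(s',w) < 1$.
  The corresponding ratio in $\M'$ for the word $(w\#)^n$ is $\theta^n$, which is below $1-\eta$ for large $n$.

  Applying Lemma~\ref{lem:binary} to $\M'$ preserves both cases and leaves two labels.
  An algorithm as in the statement would therefore decide whether $s \ft s'$, contradicting Theorem~\ref{thm:main}.
  \qed
\end{proof}

The strict inequality makes the two cases disjoint.
It only weakens what is required of the algorithm, so the version with $\le$ in~\cite[Theorem~4]{PFBLM} follows.

Lemma~\ref{lem:time}, with $\kappa = 1$ and $\kappa = 1-\eta$, now puts time back.

\begin{corollary}
  Fix a non-zero timing distribution $\mu$, and consider semi-Markov processes in which every state has timing distribution $\mu$.
  \begin{itemize}
    \item It is undecidable whether $s \ft s'$, both for processes with eight states and no cycles other than self-loops, and for processes with two labels.
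    \item For processes with one label, the same question is Positivity-hard.
    \item For each $0 < \eta < 1$, no algorithm separates the case $s \ft s'$ from the case where $\P_\M(s,w,t) < (1-\eta) \cdot \P_\M(s',w,t)$ for some $w$ and $t$.
  \end{itemize}
  Hence these lower bounds hold for every class of timing distributions with a non-zero member.
\end{corollary}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

Reading the states of a Markov process as polynomials reduces the undecidability of the faster-than relation to one induction and the inequality $(x-y)^2 \ge 1$.
The other hardness theorems of~\cite{PFBLM} follow from the same lemma, a counter and a restart.
We do not know the least number of states for which the problem is undecidable.

A second question concerns \emph{unambiguous} processes, where a state and a label determine the successor.
The $\mathbf{coNP}$ algorithm of~\cite[Theorem~7]{PFBLM} relies on Lemma~5 there (we refer to the arXiv version).
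That lemma asserts that if $s \ft s'$, and a word leads from $s,s'$ to states $p,p'$ which both loop on a word $v$, then $\P_\M(p,v,t) \ge \P_\M(p',v,t)$ for all $t$.
Its proof replaces a sum of $n$ independent copies of a random variable by $n$ times one copy, and the assertion can fail.

To see this, write $D_i$ for the Dirac distribution at $i$, and let
\[
  \zeta = \tfrac12(D_0 + D_1) \enspace, \qquad
  \mu = \tfrac13(D_0 + 2D_2) \enspace, \qquad
  \nu = \tfrac13(2D_1 + D_3) \enspace.
\]
Take one label and transitions $s \to p \to p$ and $s' \to p' \to p'$ of probability $1$, with $\rho(s) = \rho(s') = \zeta$, $\rho(p) = \mu$ and $\rho(p') = \nu$.
At $t = 0,1,2,3,4$ the values of $6(\zeta * \mu)(t)$ are $1,2,4,6,6$, and those of $6(\zeta * \nu)(t)$ are $0,2,4,5,6$.
So $(\zeta * \mu)(t) \ge (\zeta * \nu)(t)$ for all $t$.
Convolution preserves this order, and replacing one factor at a time gives $(\zeta * \mu^{*n})(t) \ge (\zeta * \nu^{*n})(t)$ for all $n$ and $t$.
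Thus $s \ft s'$, although $\mu(1) = \frac13 < \frac23 = \nu(1)$.

This is an instance of the catalysis studied by Aubrun and Nechita~\cite{AN09}.
It does not refute the $\mathbf{coNP}$ bound itself, but that bound needs a different argument, and we leave it open.

\end{document}
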